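# A sharp bandwidth threshold for profile forward regression screening in ultra-high dimensional varying coefficient partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profile forward regression (PFR) removes the varying coefficients of a partially linear model with a local linear smoother of bandwidth $h$, and then screens the $p$ linear predictors by forward regression. We find the polynomial order of the weakest signal that PFR screens in the worst case. We assume bounded covariates of fixed dimension in the varying part, twice differentiable coefficient functions, and Lipschitz regressions of the linear predictors on the varying part. The profiled predictors are well conditioned, conditionally centered and sub-Gaussian. The errors are normal, and the coefficient vector has bounded norm and $p_0$ nonzero entries. When $\ln p$, $p_0$ and a nonrandom $1/h$ are powers of $n$, the threshold for the smallest squared coefficient is

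$$\frac{\ln p+p_0}{n}+p_0h^6\quad\text{if }p_0h^2\to0,\qquad\qquad \frac{p_0\ln p}{n}+h^4\quad\text{if }p_0h^2\to\infty .$$

Polynomially above this threshold, PFR finds all relevant predictors in $O(p_0\ln n)$ steps. Polynomially below it, we construct models in which a relevant predictor is still missing after a number of steps proportional to $n$. Thus, even when $nh^6\to0$, the threshold jumps by the factor $\min(p_0,\ln p)$ as $h$ crosses $p_0^{-1/2}$.

*Key words:* Varying coefficient partially linear model; profile forward regression; bandwidth; lower bound; screening consistency; EBIC

*AMS subject classifications:* primary 62G08; secondary 62J05

## 1. Introduction

When a regression has far more predictors than observations, the analysis usually begins by discarding most of them. Following Fan and Lv [7], such a screening step is asked to retain every relevant predictor with probability tending to one. Wang [16] proved that forward regression (FR) has this property in linear models, and Cheng et al. [4] weakened his conditions.

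Let $p_0$ be the number of nonzero coefficients and $\beta_{\min}$ the smallest of their absolute values. The estimation rates of Kozbur [9] imply that FR screens correctly under sparse eigenvalue conditions when $\beta_{\min}^2\gg p_0\ln p/n$. Zhang [17] and Somani et al. [15] obtained related guarantees for orthogonal matching pursuit. Lower bounds for that algorithm were given in [15] under restricted strong convexity, and by Amiraz et al. [1] under coherence conditions. None of these results involves a nonparametric component.

This paper concerns the varying coefficient partially linear model

$$Y=X^\top\alpha(U)+Z^\top\beta+\varepsilon, \tag{1.1}$$

where $X\in\mathbb R^q$ has fixed dimension and $Z\in\mathbb R^p$ is ultra-high dimensional. Extending Liang et al. [12], Li et al. [11] profile out $\alpha$ with the local linear smoother of Fan and Huang [6] and then run FR. Write $\ln p\le n^{\xi}$, $p_0\le n^{\xi_0}$ and $\beta_{\min}\ge n^{-\xi_{\min}}$. They show that this profile forward regression (PFR) covers the true model in $O(n^{\xi_0+4\xi_{\min}})$ steps if

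$$\xi+6\xi_0+12\xi_{\min}<1,\qquad \ln p\le n^{3/10},\qquad n^{-1/3}\ln n\ll h\ll n^{-1/6}. \tag{1.2}$$

Their guarantee is the same throughout this range of bandwidths, and their simulations show little sensitivity to $h$. Han et al. [8] report a similar insensitivity for a penalized pairwise difference estimator. There is a natural reason to expect this. Smoothing leaves a remainder of order $h$ in each predictor and of order $h^2$ in the nonparametric part, and the product $h^3$ is negligible under (1.2).

We determine how far (1.2) can be relaxed under the design conditions of Section 3, and find that the answer depends on the bandwidth. For $h\asymp n^{-\kappa}$ with $1/6<\kappa<1/3$, the exact condition, apart from boundary cases, is

$$\max(\xi,\xi_0)+2\xi_{\min}<1\quad\text{if }\xi_0<2\kappa,\qquad\qquad \xi+\xi_0+2\xi_{\min}<1\quad\text{if }\xi_0>2\kappa .$$

Here $\xi_0\le2\xi_{\min}$, as boundedness of $\beta$ requires. Theorems 3.1 and 3.2 give the answer for all $\kappa\in(0,1)$.

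The jump arises because the smoothing remainders act as a weak factor common to all predictors. If $p_0h^2\to0$, this factor cannot attract the algorithm. PFR then stays among predictors correlated with those that are relevant or already selected, and each step has only polynomially many possible outcomes. If $p_0h^2\to\infty$, the factor can make exponentially many irrelevant predictors competitive. PFR picks those best aligned with the error, and their combined effect can cancel a relevant coefficient.

The main difficulty is that this cancellation must be accurate to a relative error of about $p_0^{-1/2}$, although the selected predictors are successive extremes of a changing criterion. We use Poisson loadings with exponential intensity. That such an intensity tilts the increments of the leading points in a fixed way is familiar from competing particle systems; see Ruzmaikina and Aizenman [14].

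Throughout, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\|\mathbf M\|$ is the operator norm of a matrix. The constants $c,C>0$ may change from line to line. Section 2 recalls the method, Section 3 states the results, and Section 4 gives the examples behind the lower bound. All proofs are in the Appendix.

## 2. Profile forward regression method

Let $\mu(U)=\{E(XX^\top|U)\}^{-1}E(XZ^\top|U)$, with columns $\mu_j(U)$, and let $Z^*=Z-\mu(U)^\top X$. We observe $n$ independent copies of $(Y,U,X,Z)$.

Fix a bounded symmetric density $K$ with bounded support, and a nonrandom bandwidth $h\asymp n^{-\kappa}$ with $0<\kappa<1$. Let $\mathbf D_u$ have rows $(X_i^\top,\,h^{-1}(U_i-u)X_i^\top)$, and let $\mathbf W_u=\mathrm{diag}[h^{-1}K\{(U_i-u)/h\}]$. The $i$th row of the smoothing matrix $\mathbf S$ is

$$(X_i^\top,0^\top)(\mathbf D_{U_i}^\top\mathbf W_{U_i}\mathbf D_{U_i})^{-1}\mathbf D_{U_i}^\top\mathbf W_{U_i}.$$

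Put $\mathbf A=\mathbf I-\mathbf S$, $\widehat Y=\mathbf A(Y_1,\dots,Y_n)^\top$ and $\widehat{\mathbf Z}=\mathbf A\mathbf Z$, with columns $\widehat z_j$.

PFR starts from $\mathcal M^{(0)}=\emptyset$. Given the current model, let $\mathbf Q$ project onto the orthogonal complement of its columns, and let $r=\mathbf Q\widehat Y$. The next predictor minimizes the residual sum of squares (RSS). Equivalently, it maximizes the *score*

$$|\langle\widehat z_j,r\rangle|\,/\,\|\mathbf Q\widehat z_j\|,$$

where $\langle\cdot,\cdot\rangle$ is any fixed positive multiple of the Euclidean inner product and $\|\cdot\|$ is its norm. This gives the path $\mathcal M^{(1)}\subset\mathcal M^{(2)}\subset\cdots$. The true model is $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$.

## 3. Theoretical properties

Fix $q$, a constant $C_0$, and exponents $0<\xi<1$ and $0<\xi_0\le2\xi_{\min}$. Let $\mathcal P_n$ be the class of models (1.1) satisfying the following conditions.

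**(A1)** $U$ has a density on $[0,1]$ with values in $[1/C_0,C_0]$. Moreover $|X|\le C_0$ and $E(XX^\top|U)\succeq \mathbf I/C_0$.

**(A2)** $|\alpha''(u)|\le C_0$, and every $\mu_j$ is Lipschitz with constant $C_0$.

**(A3)** $E(Z^*|U,X)=0$, $\mathrm{cov}(Z^*)\succeq\mathbf I/C_0$, and $E\{\exp(v^\top Z^*)|U,X\}\le\exp(C_0|v|^2)$ for all $v\in\mathbb R^p$.

**(A4)** $\varepsilon$ is standard normal and independent of $(U,X,Z)$.

**(A5)** $\ln p\le n^\xi$, $1\le p_0\le n^{\xi_0}$, $|\beta|\le C_0$ and $\beta_{\min}\ge n^{-\xi_{\min}}$.

The restriction $\xi_0\le2\xi_{\min}$ only reflects the inequality $p_0\beta_{\min}^2\le C_0^2$. Boundedness of $X$ and Condition (A3) are stronger than the corresponding assumptions of [11]. This narrows our positive result but not our lower bound, whose examples also satisfy Conditions (C1)–(C4), (C6), (C7) and (C9) of [11].

For $\xi_0\neq2\kappa$, define

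$$\Psi=\begin{cases}\min\{1-\max(\xi,\xi_0),\ 6\kappa-\xi_0\},&\xi_0<2\kappa,\\[2pt] \min\{1-\xi-\xi_0,\ 4\kappa\},&\xi_0>2\kappa.\end{cases}$$

**THEOREM 3.1.** *If $2\xi_{\min}<\Psi$, there is a constant $C$ such that*

$$\inf_{\mathcal P_n}\Pr\big(\mathcal M_{\mathcal T}\subset\mathcal M^{(\lceil Cp_0\ln n\rceil)}\big)\longrightarrow1 .$$

**THEOREM 3.2.** *Let $C_0$ exceed a constant depending only on $q$. If $2\xi_{\min}>\Psi$, there are $c_0>0$ and a sequence of models in $\mathcal P_n$ for which*

$$\Pr\big(\mathcal M_{\mathcal T}\subset\mathcal M^{(\lfloor c_0n\rfloor)}\big)\longrightarrow0 .$$

**REMARK 1.** Take $\xi=3/10$, the largest value allowed in (1.2), with $\xi_0=0.45$ and $\xi_{\min}=1/4$. PFR succeeds uniformly over $\mathcal P_n$ when $h\asymp n^{-1/4}$. It fails on some member of the same class when $h\asymp n^{-1/5}$, the order of the rule of thumb in [11]. Indeed, for this $\xi$ and $h\asymp n^{-1/5}$, no admissible value of $\xi_{\min}$ suffices once $\xi_0>2/5$.

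**REMARK 2.** The exponent $\Psi$ takes its largest value, $1-\max(\xi,\xi_0)$, exactly when $2\kappa>\xi_0$ and $6\kappa\ge1-(\xi-\xi_0)_+$. The inequality $2\xi_{\min}<\Psi$ forces $\xi_0<1/2$. Hence every $\kappa\in[1/4,1)$ satisfies it whenever some bandwidth does, and no $\kappa<1/4$ has this property. In this sense $n^{-1/4}$ is the largest safe order of bandwidth.

**REMARK 3.** These are worst-case results. They do not cover the boundaries $\xi_0=2\kappa$ and $2\xi_{\min}=\Psi$, or data-driven bandwidths.

To choose a model on the path, Li et al. [11] use the extended BIC of Chen and Chen [3],

$$\mathrm{EBIC}(\mathcal M)=\ln\{\mathrm{RSS}(\mathcal M)/n\}+n^{-1}|\mathcal M|(\ln n+2\zeta\ln p),$$

with $\zeta\ge0$ fixed. The criterion degenerates at a saturated model. We therefore let $\widehat k$ minimize $\mathrm{EBIC}(\mathcal M^{(k)})$ over $k\le n/\ln n$. The same boundary then applies.

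**THEOREM 3.3.** *Under the assumptions of Theorem 3.1, $\inf_{\mathcal P_n}\Pr(\mathcal M_{\mathcal T}\subset\mathcal M^{(\widehat k)})\to1$. For the models of Theorem 3.2, this probability tends to zero.*

## 4. Least favorable examples

Let $U$ be uniform on $[0,1]$ and let $J$ be Bernoulli$(1/2)$. Let $X$ equal $J$ times a vector of $q$ random signs, all these variables being independent. An *innovation* is $1-J$ times a new independent standard normal variable.

Fix $\eta>0$, sufficiently small in terms of the exponents, and put

$$N=n/2,\quad \beta_*=n^{-\xi_{\min}},\quad b=n^{2\eta}\beta_*,\quad m=\lfloor n^{\xi_0-5\eta}\rfloor,\quad m'=\lfloor mn^{-\eta}\rfloor .$$

The examples use a factor $F$, its multiple $G=\theta F/\sqrt m$, and some of the predictors below. The variables $W_0,T_i,V_i,D_i,R_i,W_j,W_j'$ are innovations, and $\bar V=m^{-1/2}\sum_{i\le m}V_i$.

| Type | Number | Predictor | Coefficient |
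|---|---|---|---|
| target | $1$ | $Z_0=W_0+\chi\bar V$ | $\beta_*$ |
| bridge | $m$ pairs | $T_i+2(V_i+G)$ and $V_i+G$ | $b$ and $-2b$ |
| driver | $m+3m'$ | $D_i+G$ | $b$ |
| regulator | $m'$ | $R_i-G$ | $3b$ |
| decoy | see (4.2) | $W_j+\ell_jG$ | $0$ |
| filler | $\lfloor\exp(n^\xi)/2\rfloor$ | $W'_j+g_jN^{-1/2}F$ | $0$ |

The drivers make the decoys competitive, and the regulators hold the decoys' scores at a constant level. The bridge transmits the error absorbed by the decoys to the target. The fillers then occupy the path.

Examples 2–4 specify numbers $\theta\le1$, $d_0\in[1,4]$ and $\Lambda\gg\beta_*$. We take $\chi$ to be the root nearest zero of

$$\theta^2\beta_*\chi^2+\Lambda\chi+d_0\beta_*=0, \tag{4.1}$$

so that $|\chi|\asymp\beta_*/\Lambda\to0$. The *oscillating factor* is $F=X_1\cos(\omega U/h)/\sigma_n$, where $X_1$ is the first coordinate of $X$ and $\omega,\sigma_n$ come from Lemma 5.3. With this factor the $g_j$ are independent standard normal; otherwise they are zero. Except in Example 2, $\alpha=0$ and $\gamma=0$.

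**Example 1** (Weak signal). Suppose $2\xi_{\min}>1-\xi$. Use only the target and the fillers, with $\chi=0$ and $F=0$.

In the other examples we assume $2\xi_{\min}\le1-\xi$.

**Example 2** (Accumulated smoothing bias). Suppose $\max(6\kappa-\xi_0,4\kappa)<2\xi_{\min}\le1-\xi_0$. Use the target, the bridge and the fillers, with the oscillating factor. Set

$$\theta=\min(1,\sqrt m\,h/\ln n),\qquad \Lambda=n^\eta\beta_*,\qquad d_0=1+\theta^2,\qquad \gamma=-\Lambda/\theta,$$

and choose $\alpha$ so that $X^\top\alpha(U)=\gamma F$.

**Example 3** (Selection through a latent factor). Suppose $2\xi_{\min}>1-\xi_0$. Use all six types, let $F$ be an innovation, and set $\tau=1$.

**Example 4** (Selection through the smoothing remainder). Suppose $\xi_0>2\kappa$ and $2\xi_{\min}>1-\xi-\xi_0$. Use all six types with the oscillating factor, and set $\tau=n^{\xi/2-2\eta}$.

In Examples 3 and 4, put

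$$\theta=1,\quad \Lambda=\frac{m'\tau}{\sqrt{mN}},\quad d_0=3+\frac{6m'}m,\quad L=(\ln n)^{2/3},\quad s=\tau b\sqrt N,\quad \Delta=\frac{\tau L}{b\sqrt N}.$$

The loadings $\ell_j$ are the points of a Poisson process on $[2-\Delta,\infty)$ with

$$E\,\#\{j:\ell_j>\ell\}=2m'\exp\{-s(\ell-2-\Delta)\},\qquad \ell\ge2-\Delta . \tag{4.2}$$

The expected number of decoys is $2m'\exp(2\tau^2L)$.

The four examples cover every case with $2\xi_{\min}>\Psi$. The $\ell_j$ and $g_j$ are parameters, drawn before the sample. We show that the resulting model lies in $\mathcal P_n$, and that PFR fails, with probability tending to one. Averaging over the parameters then gives a nonrandom sequence of models.

## 5. Appendix

### 5.1. Some lemmas

Let $\mathcal D=\{(U_i,X_i):i\le n\}$.

**LEMMA 5.1.** *Under (A1) and (A2), with probability tending to one, $\max_{i,k}|S_{ik}|\le C/(nh)$, $\|\mathbf S\|\le C$, and*

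$$\widehat{\mathbf Z}=\mathbf A\mathbf Z^*+\mathbf B,\qquad \widehat Y=\widehat{\mathbf Z}\beta+e,\qquad e=\mathbf A\varepsilon+a .$$

*Here $\mathbf B$ and $a$ are functions of $\mathcal D$, with entries bounded by $Ch$ and $Ch^2$ respectively.*

*Proof.* By (A1) and the symmetry of $K$, the mean of $\mathbf D_u^\top\mathbf W_u\mathbf D_u/n$ is at least $c\mathbf I$ for all $u\in[0,1]$. Bernstein's inequality and a union bound give such a bound for the sample matrices at $U_1,\dots,U_n$. They also show that each kernel window holds at most $Cnh$ observations.

Thus $|S_{ik}|\le C(nh)^{-1}\mathbf 1(|U_i-U_k|\le Ch)$, and the absolute row and column sums of $\mathbf S$ are bounded. Each row reproduces $X^\top g(U)$ exactly for affine $g$. Expanding $\mu_j$ to order zero and $\alpha$ to order one at $U_i$ gives the bounds on $\mathbf B$ and $a$. □

**LEMMA 5.2.** *Assume (A3) and (A4), and condition on $\mathcal D$ in the event of Lemma 5.1. Fix $\mathcal M$ and $t$ with $|\mathcal M|+1\le t\le n$. Let $\mathbf N=\mathbf A(\mathbf Z^*_{\mathcal M},\varepsilon)$, and let $\mathbf\Pi$ project onto the span of $a$ and the columns of $\mathbf B_{\mathcal M}$. With probability at least $1-e^{-2t}$,*

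$$\|\mathbf N^\top\mathbf N-E(\mathbf N^\top\mathbf N|\mathcal D)\|\le C\sqrt{nt},\qquad \|\mathbf\Pi\mathbf N\|\le C\sqrt t .$$

*Proof.* For a unit vector $v$, the coordinates of $x=(\mathbf Z^*_{\mathcal M},\varepsilon)v$ are independent, centered and uniformly sub-Gaussian. The Hanson–Wright inequality [13] gives

$$\Pr\big(\big||\mathbf Ax|^2-E|\mathbf Ax|^2\big|>u\big)\le2\exp\{-c\min(u^2/n,u)\}.$$

Also $y^\top\mathbf Ax$ is uniformly sub-Gaussian for unit $y$. Apply these bounds on $1/4$-nets for $v$ and for $y$ in the range of $\mathbf\Pi$. Each net has at most $9^t$ points. □

**LEMMA 5.3.** *For the design of Section 4, let $f$ be the sample vector of $X_1\cos(\omega U/h)$. If the constant $\omega$ is large enough, there are nonrandom $\sigma_n\asymp1$ such that $|\mathbf Af|^2=N\sigma_n^2\{1+O_P(n^{-1/2})\}$.*

*Proof.* The nonzero means of the entries of $\mathbf D_u^\top\mathbf W_uf/n$ are integrals of $\frac12t^lK(t)\cos(\omega u/h+\omega t)$, $l=0,1$, over an interval. By the Riemann–Lebesgue lemma they tend to zero as $\omega\to\infty$, uniformly in the interval and the phase. For large $\omega$, Bernstein's inequality therefore gives $\max_i|(\mathbf Sf)_i|\le1/4$ with probability tending to one. Since $|f|^2/n\to1/4$ in probability, $|\mathbf Af|^2\asymp n$.

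Each $(\mathbf Sf)_i$ is a function of $X_i$ and the local moments at $U_i$. It is bounded and Lipschitz where the moments are bounded and the local Gram matrix is at least $c\mathbf I$. Replace it by a bounded Lipschitz extension, which with probability tending to one changes nothing. Resampling one observation now changes $|\mathbf Af|^2$ by at most $C\{1+M/(nh)\}$, where $M$ counts the observations within $Ch$ of its old or new position. The Efron–Stein inequality gives variance $O(n)$. Take $N\sigma_n^2$ to be the mean. □

The last lemma shows that a predictor with a small partial correlation stays behind the fillers for a long time. Put $\lambda_*=n^{(\xi-1)/2}$ and $\lambda_1=n^{-\eta}\lambda_*$, with $2\eta<\xi$.

**LEMMA 5.4.** *Let $n/3\le d\le n+1$. In $\mathbb R^d$, fix a subspace $\mathcal V$ of dimension $o(n)$, a response $y\notin\mathcal V$ and a unit vector $v$. Let $\mathcal Z$ be a set of at most $\exp(n\lambda_1^2)$ vectors whose absolute partial correlations with $y$, given $\mathcal V$, are at most $\lambda_1$. Let $x_1,\dots,x_P$ be independent $N(0,\mathbf I+\vartheta vv^\top)$ vectors, where $P=\lfloor\exp(n^\xi)/2\rfloor$ and $|\vartheta|\le n^{-1/2}\ln n$.*

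*Then, for some $c_0>0$ and with probability tending to one, FR started from $\mathcal V$ with candidates $\mathcal Z\cup\{x_j\}$ selects no member of $\mathcal Z$ in $c_0n$ steps.*

*Proof.* Run FR on the $x_j$ alone for $n/10$ steps. Let $\hat r_k$ be the unit residual after $k$ steps, and let $H_k$ be the orthogonal complement of $\hat r_k$ and the current model. The next winner $x$ has absolute partial correlation $\sin\phi_k$, with $0\le\phi_k\le\pi/2$. Write its projection on $H_k$ as $Ru_k$ with $|u_k|=1$, and put $a=v^\top(x-Ru_k)$. Then

$$\hat r_{k+1}=\cos\phi_k\,\hat r_k\mp\sin\phi_k\,u_k,\qquad H_{k+1}=H_k\ominus u_k . \tag{5.1}$$

With probability tending to one, at all these steps,

$$\sin\phi_k\ge\lambda_*/4,\qquad R\le2\sqrt n,\qquad |a|\le C\sqrt n\,\lambda_* . \tag{5.2}$$

For the first bound, add one more independent column. By symmetry it is selected with probability at most $n/P$. If some $\sin\phi_k<\lambda_*/4$, a normal tail bound shows that it is selected with conditional probability at least $P^{-1/2}$. So the first bound fails with probability at most $nP^{-1/2}$. The other two follow from union bounds, since before $x_j$ is selected the path agrees with the path run without $x_j$. We stop all processes when (5.2) first fails.

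Condition on the earlier winners, on $R$ and on $x-Ru_k$. This fixes $\phi_k$, $a$ and the sign in (5.1). Orthogonal maps of $H_k$ preserve the scores of $x$ at the present and all earlier steps. Hence $u_k$ has density proportional to $\exp\{\vartheta'(a+Rv^\top u)^2/2\}$ on the unit sphere of $H_k$, where $\vartheta'=\vartheta/(1+\vartheta)$.

The exponent has Hessian $o(n)$, while the sphere has Ricci curvature at least $cn$. By the Bakry–Émery criterion [2], every 1-Lipschitz function $g$ of $u_k$ satisfies $Ee^{t(g-Eg)}\le e^{Ct^2/n}$. For a unit vector $z$, the mean of $z^\top u_k$ vanishes at $a=0$. Its derivative in $a$ is $\vartheta'R\,\mathrm{cov}(z^\top u_k,v^\top u_k)$. Therefore

$$|E\,z^\top u_k|\le C|\vartheta|\lambda_*\le C\min(\lambda_1\sin\phi_k,\ n^{-1/2}).$$

Let $z$ be a member of $\mathcal Z$, projected off $\mathcal V$ and normalized, and put $\zeta_k=z^\top\hat r_k$. For $t=\pm n\lambda_1$, (5.1) and $\sin^2\phi\le2(1-\cos\phi)$ bound the conditional expectation of $e^{t\zeta_{k+1}}$ by

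$$\exp\{t\zeta_k\cos\phi_k+(1-\cos\phi_k)Cn\lambda_1^2\}\le e^{t\zeta_k}+e^{Cn\lambda_1^2}.$$

Thus $Ee^{t\zeta_k}\le(k+1)e^{Cn\lambda_1^2}$. By Markov's inequality, $|\zeta_k|\le(C+3)\lambda_1$ for all $k$ and all members of $\mathcal Z$, with probability tending to one.

Also $E\exp\{cn(z^\top u_k)^2\}\le2$ conditionally. For small $c_0$ it follows that $\sum_{k\le c_0n}(z^\top u_k)^2\le1/2$, except with probability $e^{-cn}$. The projection of $z$ on $H_k$ then has norm at least $1/2$. So every member of $\mathcal Z$ has partial correlation $O(\lambda_1)=o(\lambda_*)$ throughout, and it loses by (5.2). □

### 5.2. Proof of Theorem 3.1

Use $\langle x,y\rangle=x^\top y/n$, and let $\bar m=\lceil p_0\ln^2n\rceil$. Since $\xi+\xi_0\le\xi+2\xi_{\min}<1$, we have $\bar mn^\xi=o(n)$. Define

$$\tilde\Sigma=n^{-1}\sum_i(\mathbf A^\top\mathbf A)_{ii}\,\mathrm{cov}(Z_i^*|U_i,X_i),$$

the conditional mean of the Gram matrix of $\mathbf A\mathbf Z^*$. By Lemma 5.1 the weights are $1+o(1)$, so $\|\tilde\Sigma\|\le C$ by (A3). Hoeffding's inequality, nets and a union bound show that all principal submatrices of order at most $3\bar m$ are at least $c\mathbf I$, with probability tending to one.

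Apply Lemma 5.2 to all such sets with $t=3\bar mn^\xi$, and note that $(\mathbf I-\mathbf\Pi)\widehat{\mathbf Z}_{\mathcal M}=(\mathbf I-\mathbf\Pi)\mathbf A\mathbf Z^*_{\mathcal M}$. This gives

$$\|\widehat z_j\|\le C\ \text{ for all }j,\qquad \|\widehat{\mathbf Z}v\|\ge c|v|\ \text{ for all $3\bar m$-sparse }v. \tag{5.3}$$

*Progress in one step.* This part is the usual gain argument; compare [5, 17]. Let $\mathcal M$ be the current model, with $|\mathcal M|<\bar m$ and $l=|\mathcal M_{\mathcal T}\setminus\mathcal M|\ge1$. Put $\mathcal F=\mathcal M\cup\mathcal M_{\mathcal T}$, and let $\mathbf P_{\mathcal F}$ project onto its columns. Suppose that

$$\|\mathbf P_{\mathcal F}e\|=o(\beta_{\min}). \tag{5.4}$$

Write $\mathbf P_{\mathcal F}r=\widehat{\mathbf Z}x$ with $x$ supported on $\mathcal F$, and let $R=\|\mathbf P_{\mathcal F}r\|$. On $\mathcal M_{\mathcal T}\setminus\mathcal M$, the vector $x$ is within $o(\beta_{\min})$ of $\beta$. Hence $R\ge c|x|\ge c\sqrt l\,\beta_{\min}$. Since $R^2=\sum_{j\in\mathcal M_{\mathcal T}\setminus\mathcal M}x_j\langle\widehat z_j,r\rangle$, the winning score is at least

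$$cR/\sqrt l\ \ge\ c\max\big(\beta_{\min},\,|x|/\sqrt{\bar m}\big). \tag{5.5}$$

The quantity $\|r\|^2-\|e\|^2=R^2-\|\mathbf P_{\mathcal F}e\|^2$ therefore shrinks by a factor $1-c/p_0$ at each step. It is initially at most $Cp_0$, and it is at least $c\beta_{\min}^2$ while $l\ge1$. So the true model is covered within $Cp_0\ln n$ steps, provided (5.4) holds uniformly along the path.

*The case $\xi_0>2\kappa$.* Conditionally on the covariates, a union bound gives

$$\|\mathbf P_{\mathcal F}e\|\le C\{(\bar mn^{\xi-1})^{1/2}+h^2\}\quad\text{for all }|\mathcal F|\le2\bar m.$$

This is $o(\beta_{\min})$ because $2\xi_{\min}<\Psi$.

*The case $\xi_0<2\kappa$.* Now $\bar mh^2\to0$. Call $j$ and $j'$ neighbors if $|\tilde\Sigma_{jj'}|\ge1/n$. Since $\|\tilde\Sigma\|\le C$, each index has at most $Cn^2$ neighbors. Call a set *reachable* if it is obtained from $\mathcal M_{\mathcal T}$ by adding, at most $\bar m$ times, a neighbor of the set built so far. Reachable sets depend only on $\mathcal D$, and there are at most $\exp(C\bar m\ln n)$ of them.

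Apply Lemma 5.2 to every $\mathcal F\cup\{j\}$ with $\mathcal F$ reachable and $j\le p$, taking $t=n^{\max(\xi,\xi_0)}\ln^4n$. Put $\rho=\sqrt{t/n}$. For reachable $\mathcal F$ we obtain

$$|\widehat{\mathbf Z}_{\mathcal F}^\top e|/n\le C(\rho+\sqrt{\bar m}\,h^3)=o(\beta_{\min}),$$

which gives (5.4) by (5.3).

It remains to show by induction that $\mathcal F$ stays reachable. Write $r=\widehat{\mathbf Z}x'+e$ with $x'$ supported on $\mathcal F$. By (5.4), $|x'|\le2|x|\le C\|\widehat Y\|\le C$. For any $j$, Lemmas 5.1 and 5.2 give

$$\langle\widehat z_j,r\rangle=(\tilde\Sigma x')_j+O\big(\rho+h^3+\sqrt{\bar m}\,h^2|x|\big).$$

If $j\notin\mathcal F$ has no neighbor in $\mathcal F$, the first term is $O(\sqrt{\bar m}|x|/n)$. Because $\bar mh^2\to0$, every term is then of smaller order than (5.5). Also $\|\mathbf Q\widehat z_j\|\ge c$ by (5.3). Such a $j$ cannot win, which completes the induction. □

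### 5.3. Proof of Theorem 3.2

Statements below hold with probability tending to one, jointly over the parameters and the sample. Put

$$\lambda^2=(\tau^2L+\ln n)/n\ \text{ in Examples 3 and 4},\qquad \lambda^2=\ln n/n\ \text{ otherwise.}$$

In Examples 2–4, $mb^2\to0$ and $\lambda\ll\lambda_1\ll\lambda_*\le\beta_*\ll b$.

In Examples 3 and 4, put $\delta=\tau\ln n/(b\sqrt N)$. For small $\eta$ we have $b\le\Lambda$, and hence

$$m^{-1/2}+\sqrt m\,\lambda=O(\lambda/b),\qquad \lambda/b=o(\Delta),\qquad \Delta\le\delta\le n^{-2\eta}. \tag{5.6}$$

By (4.2), there are $\exp\{O(n\lambda^2)\}$ decoys. All their loadings lie in $[2-\Delta,2+3\delta]$, and more than $m'$ of them exceed $2+\Delta$.

**Step 1. Membership and reduction.** Conditions (A1), (A4) and (A5) are immediate. The vector $Z^*$ is $1-J$ times a normal vector whose covariance eigenvalues lie between two positive absolute constants. In Example 3 this uses the fact that there are only $o(m)$ decoys. This gives (A3).

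The oscillating factor belongs to $\mu(U)^\top X$ and not to $Z^*$. Its loading in each predictor is $O(\theta/\sqrt m+\lambda_*)=o(h)$, and $\gamma=o(h^2)$. This gives (A2).

Since $S_{ik}=0$ when $J_i=0$ or $J_k=0$, profiling leaves the innovations unchanged. From now on the letters of Section 4 denote profiled sample vectors, and $\langle x,y\rangle=x^\top y/N$. Also, $\varepsilon$ denotes the error vector with its entries set to zero where $J_i=1$. In Examples 2–4, $\|F\|=1+O_P(n^{-1/2})$; for the oscillating factor this is Lemma 5.3.

All columns lie in the span of $F$ and the coordinates with $J_i=0$. Projecting the response on this space does not change the path, and gives

$$Y=\sum_j\beta_jZ_j+\varepsilon+(\gamma+\gamma')F,\qquad\gamma'=O_P(n^{-1/2}).$$

Here $\gamma'$ is independent of $\varepsilon$ and the innovations, given $\mathcal D$.

In Example 1 the target has correlation $O_P(\beta_*+n^{-1/2})=o_P(\lambda_1)$ with $Y$, so Lemma 5.4 finishes the proof. For Examples 2–4 we run the path without fillers until Step 7. Note that $\|Y\|=1+o(1)$.

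**Step 2. Two estimates.** The *ideal* value of a quantity is the one obtained by treating $F$, $\varepsilon$ and the innovations as orthonormal.

Take $F$, $\varepsilon$, the innovations of the relevant predictors, and those of any $m'+1$ decoys. By the net argument of Lemma 5.2 and a union bound, their Gram matrix is $\mathbf I+O(\sqrt m\lambda)$ in operator norm. The variational formula for $\|\mathbf Qx\|^2$ and polarization then give, for $x,y$ and a model in their span,

$$\langle x,\mathbf Qy\rangle=\text{ideal value}+O(\sqrt m\,\lambda)\|x\|\|y\| . \tag{5.7}$$

In particular $\langle\varepsilon,r\rangle=1+O(\sqrt m\lambda)$ while at most $m'$ decoys have been selected.

Next, associate a vector with each predictor as follows.

| Predictor | Associated vector |
|---|---|
| target | $W_0-\beta_*\varepsilon$ |
| first member of a bridge pair | $T_i-b\varepsilon$ |
| second member of a bridge pair | $V_i-2T_i-\chi m^{-1/2}W_0+2b\varepsilon$ |
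| driver | $D_i-b\varepsilon$ |
| regulator | $R_i-3b\varepsilon$ |
| decoy | $W_j$ |

Given $\mathcal D$, $F$, $\gamma'$ and the parameters, this Gaussian vector is uncorrelated with $Y$ and with every other predictor. It is therefore independent of the path run without its own predictor. That path agrees with the actual one until the predictor is selected. A union bound shows that the vector has inner product $O(\lambda)$ with $r$ up to that time.

Thus, for unselected predictors and while the target is unselected,

$$\begin{gathered}\langle W_0,r\rangle=\beta_*,\qquad \langle T_i,r\rangle=b,\qquad \langle V_i-2T_i,r\rangle=-2b+o(b),\\ \langle D_i,r\rangle=b,\qquad \langle R_i,r\rangle=3b,\qquad \langle W_j,r\rangle=0,\end{gathered} \tag{5.8}$$

each up to $O(\lambda)$.

We also have $|\chi|\sqrt m\lambda=o(b)$. In Examples 3 and 4 this quantity is $O(\beta_*n^\eta\sqrt{\ln n})$, and in Example 2 the bound follows from $2\xi_{\min}\le1-\xi_0$. By (5.7) and (5.8),

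$$\text{the target has score }o(b)\text{ whenever the ideal value of }\langle\bar V,r\rangle\text{ is }O(b). \tag{5.9}$$

**Step 3. Regulators, decoys and drivers (Examples 3 and 4).** We argue by induction along the path while a driver remains. Suppose the model consists of $n_D$ drivers, $n_R$ regulators and a set $\mathcal O$ of at most $m'$ decoys. By (5.7), $\langle G,r\rangle=\psi+O(\lambda)$, where

$$\psi=b\,\frac{m-n_D+3n_R}{m+n_D+n_R+\sum_{j\in\mathcal O}\ell_j^2}. \tag{5.10}$$

Initially $\psi=b$. While $0\le\psi\le2b$, (5.6)–(5.8) give the following scores, up to $O(\lambda)$:

$$\text{driver: }b+\psi,\qquad\text{regulator: }3b-\psi,\qquad\text{decoy: }\ell_j\psi .$$

The bridge scores are $(b+2\psi)/\sqrt5+o(b)$ and $\psi+o(b)$. The target has score $o(b)$ by (5.9). A driver beats all of these. For the other three types we have the following.

(i) A regulator wins only if $\psi\le b+O(\lambda)$, and it raises $\psi$ by at most $3b/m$. Drivers and decoys lower $\psi$. Hence $\psi\le b+O(\lambda)$ throughout.

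(ii) An unselected decoy with loading above $2+\Delta$ is available. So a driver wins only if $\psi\le b(1-\Delta/2)$, and then any remaining regulator would beat it. Thus all regulators precede all drivers, and $\psi\ge0$.

(iii) A decoy wins only if $\psi\ge b\{1-O(\delta)\}$. By (5.10) this keeps $\sum_{\mathcal O}\ell_j^2\le2m'+O(m\delta)$, so $|\mathcal O|<m'$.

The induction therefore continues until every driver has been selected. When the first driver wins, $n_R=m'$ and $\psi<b$, so $\sum_{\mathcal O}\ell_j^2>2m'$. At the end of this stage,

$$\sum_{j\in\mathcal O}\ell_j^2=2m'+O(m\delta),\qquad |\mathcal O|=m'/2+O(m\delta). \tag{5.11}$$

Let $t\le3m$ be the step at which the last of these decoys wins. Write $r_k$ and $\mathbf Q_k$ for the residual and projection just before step $k$. While regulators remain, only decoys lower $\psi$, each by $O(b/m)$. Afterwards $\psi$ is nonincreasing. Hence (i) and (iii) give

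$$\langle G,r_k\rangle=b\{1+O(\delta)\}\qquad\text{for all }k\le t. \tag{5.12}$$

**Step 4. The error absorbed by the decoys.** We claim that

$$m^{-1/2}\sum_{j\in\mathcal O}\ell_j\langle W_j,\varepsilon\rangle=\Lambda+O_P(\sqrt m\,\lambda\delta). \tag{5.13}$$

Condition on everything except the decoys. The pairs $(\ell_j,W_j)$ form a Poisson process whose intensity $\nu$ is the product of the measure in (4.2) and the standard normal law. Let $\mathcal K_k$ be the set of $(\ell,w)$ for which the column $w+\ell G$ would have beaten the winner at one of the first $k$ steps. Given the first $k$ winners, the unselected decoys form a Poisson process with intensity $\nu$ restricted to $\mathcal K_k^c$.

For a large constant $C_1$, put

$$\varphi(w)=\{\langle w,\varepsilon\rangle-\tau N^{-1/2}\}\,\mathbf 1(|\langle w,\varepsilon\rangle|\le C_1\lambda).$$

The indicator equals one for every decoy. Let $\varphi_k=\varphi(W_j)$ if decoy $j$ wins step $k$, and let $\varphi_k=0$ if no decoy does.

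The Mecke formula [10] expresses the mean of a sum over Poisson points as the intensity integral of the mean contribution of an added point. It shows that $\varphi_k$ and $\int_{\mathcal K_k\setminus\mathcal K_{k-1}}\varphi\,d\nu$ have the same conditional mean, namely

$$\int_{\mathcal K_{k-1}^c}\varphi(w)\Pr\{(\ell,w)\in\mathcal K_k\mid\text{past}\}\,d\nu .$$

Moreover, $\nu(\mathcal K_k\setminus\mathcal K_{k-1})$ is conditionally dominated by a standard exponential variable. Doob's maximal inequality over $3m$ steps gives

$$\sum_{j\in\mathcal O}\varphi(W_j)=\int_{\mathcal K_t}\varphi\,d\nu+O_P(\sqrt m\,\lambda),\qquad \nu(\mathcal K_t)=O_P(m). \tag{5.14}$$

We evaluate the integral for the realized path. Let $\varsigma_k=O(b)$ be the winning score at step $k\le t$, and define

$$H_k(\ell,w)=\langle w+\ell G,r_k\rangle-\varsigma_k\|\mathbf Q_k(w+\ell G)\| .$$

By (5.6), (5.12) and the triangle inequality, every difference quotient of $H_k$ in $\ell$ is $b\{1+O(\delta)\}$. Every difference quotient of $x\mapsto H_k(\ell,w+x\varepsilon)$ is $1+O(\delta)$. So $H_k(\cdot,w)$ has a unique zero. The minimum $\ell_*(w)$ of these zeros over $k\le t$ is Lipschitz, and almost everywhere

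$$\frac{d}{dx}\ell_*(w+x\varepsilon)=-\frac{1+O(\delta)}b. \tag{5.15}$$

Call $w$ regular if $|\langle w,\varepsilon\rangle|\le C_1\lambda$ and, for all $k\le t$,

$$|\langle w,r_k\rangle|\le C_1\lambda,\qquad \big|\|\mathbf Q_kw\|-1\big|\le C_1\sqrt m\,\lambda .$$

The total mass of $\nu$ is at most $\exp(3n\lambda^2)$. For large $C_1$, irregular $w$ therefore contribute $O(n^{-2})$ to each integral below.

For regular $w$ and $\ell\ge2-\Delta$, the inner product $\langle w+\ell G,r_k\rangle$ is positive. At $\ell=2-\Delta$ the column loses to a driver, by (i). Hence $\ell_*(w)>2-\Delta$, and the section of $\mathcal K_t$ at $w$ is $\{\ell>\ell_*(w)\}$. Its mass is

$$\Phi(w)=2m'\exp\big[-s\{\max(\ell_*(w),2-\Delta)-2-\Delta\}\big].$$

This formula defines a bounded Lipschitz function of all $w$. Gaussian integration by parts and (5.15) give

$$E_w\{\langle w,\varepsilon\rangle\Phi(w)\}=\frac1NE_w\Big\{\frac d{dx}\Phi(w+x\varepsilon)\Big|_{x=0}\Big\}=\frac{s\{1+O(\delta)\}}{Nb}E_w\Phi(w)+O(n^{-2}).$$

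Since $s/(Nb)=\tau N^{-1/2}$, the integral in (5.14) is $O_P(m\lambda\delta)$. Together with (5.6), (5.11) and $\ell_j=2+O(\delta)$, this proves (5.13).

**Step 5. The bridge (Examples 2–4).** This stage follows Step 3, or begins the path in Example 2. Suppose that every bridge pair is untouched or complete, except for at most one pair of which only the first member has been selected.

Modulo the selected columns, $Y$ is the sum of

$$\varepsilon+b\sum_{i\ \text{untouched}}T_i,\qquad \gamma F,\qquad\text{and a vector of norm }O(b).$$

Ideally, the first term is orthogonal to $F$, $\bar V$ and the model. In Example 2 the ideal projection of $F$ on the model has norm at most $\theta$, and $\theta|\gamma|=o(b)$. So the ideal value of $\langle\bar V,r\rangle$ is $O(b)$, and

$$\langle G,r\rangle=O(b/\sqrt m+\lambda)=o(b).$$

Thus the target and all remaining decoys have score $o(b)$.

By (5.8), the members of an untouched pair have scores $b/\sqrt5+o(b)$ and $o(b)$. For a half-selected pair, $\langle T_i+2V_i,r\rangle=o(b)$, so (5.8) gives $\langle V_i,r\rangle=-2b/5+o(b)$. Its second member has residual norm $1/\sqrt5+o(1)$, hence score $2b/\sqrt5+o(b)$, and wins.

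The pairs are therefore completed one at a time. The path reaches a model $\mathcal M_1$ consisting of the decoys in $\mathcal O$, if any, and all relevant predictors except the target.

**Step 6. Cancellation.** At $\mathcal M_1$ we have $r=\mathbf Q\{\beta_*Z_0+\varepsilon+(\gamma+\gamma')F\}$ and $\mathbf Q\bar V=-\theta\mathbf QF$. By (5.8),

$$\langle Z_0,r\rangle=\beta_*-\chi\theta\langle F,r\rangle+O(\lambda). \tag{5.16}$$

In Example 2, $\mathcal M_1$ is a nonrandom set, so $\langle\mathbf QF,\varepsilon\rangle=O_P(n^{-1/2})$. The ideal values of $\|\mathbf QF\|^2$ and $\langle\mathbf QF,Z_0\rangle$ are $1/d_0$ and $-\chi\theta/d_0$. By (5.7),

$$\theta\langle F,r\rangle=-(\Lambda+\chi\theta^2\beta_*)/d_0+O_P(\Lambda\sqrt m\,\lambda+n^{-1/2}).$$

In Examples 3 and 4, the ideal residual of $F$ is

$$\tilde F=\frac1{d_1}\Big\{F-m^{-1/2}\Big(\sum_iD_i-\sum_iR_i+\sum_iV_i+\sum_{j\in\mathcal O}\ell_jW_j\Big)\Big\},$$

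where $d_1=3+(4m'+\sum_{\mathcal O}\ell_j^2)/m=d_0+O(\delta)$ by (5.11). Both $\tilde F$ and $\varepsilon$ are ideally orthogonal to the model, so their actual projections on it have norm $O(\sqrt m\lambda)$. Since $\mathbf QF=\mathbf Q\tilde F$, (5.6) and (5.13) give

$$\langle\mathbf QF,\varepsilon\rangle=\langle\tilde F,\varepsilon\rangle+O(m\lambda^2)=-\Lambda/d_0+O_P(\sqrt m\,\lambda\delta).$$

Applying (5.7) to $\langle\mathbf QF,Z_0\rangle$, we get

$$\langle F,r\rangle=-(\Lambda+\chi\beta_*)/d_0+O_P(\sqrt m\,\lambda\delta).$$

Insert these expressions in (5.16). In each example the main terms cancel by (4.1). The remainders are $O_P(\lambda)$. Indeed, $|\chi|\Lambda\sqrt m=o(1)$ in Example 2, and $|\chi|\sqrt m\,\delta=O(n^{-\eta}\ln n)$ in Examples 3 and 4.

So the target has partial correlation $O_P(\lambda)$ with $Y$ given $\mathcal M_1$. The same holds uniformly for the unselected decoys, by (5.6), (5.8) and the bound on $\langle G,r\rangle$ in Step 5.

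**Step 7. The fillers.** Given $\mathcal D$, the fillers are independent of the path just described. Their scores along it are $O(\lambda_*)=o(b)$, whereas every winning score is at least $b/3$. Adding them therefore does not change the path up to $\mathcal M_1$.

In the space of Step 1, the fillers are independent $N(0,\mathbf I+\vartheta vv^\top)$ vectors. For the oscillating factor, $v=F/|F|$ and $\vartheta=\|F\|^2-1=O_P(n^{-1/2})$. Otherwise $\vartheta=0$.

Apply Lemma 5.4 with $\mathcal V$ the span of $\mathcal M_1$, and with $\mathcal Z$ consisting of the target and the unselected decoys. Its assumptions hold because $\lambda=o(\lambda_1)$. The target is not selected in the next $c_0n$ steps, which proves the theorem. □

### 5.4. Proof of Theorem 3.3

Use the notation of Section 5.2. Before the true model is covered, $\|r\|^2\le R^2+C$. By (5.5), each step lowers $\ln\mathrm{RSS}$ by at least

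$$\frac{cR^2}{l(R^2+C)}\ge c\min(1/p_0,\beta_{\min}^2)\ge cn^{-2\xi_{\min}} .$$

This dominates the penalty increment $(\ln n+2\zeta\ln p)/n$. So EBIC decreases strictly until the true model is covered, which happens before step $n/\ln n$. This proves the first claim. The second follows from Theorem 3.2, since $n/\ln n<c_0n$ for large $n$. □
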